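# LOCAL CERTIFICATES FOR UNLEARNING FROM A SINGLE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the localization theorem behind the certified unlearning algorithm UNCLE (Anonymous, 2027). The theorem says that a bounded convex neighborhood of a candidate model contains a local minimum of the loss, provided that the loss is strongly convex there and that every Newton step from the candidate, computed with any Hessian from the neighborhood, lands in the neighborhood. The existing proof solves a differential equation, continues the solution for all time, and locates its limit. We instead minimize one continuous function on a compact set and observe that the gradient of the loss vanishes at the minimizer. This settles the case of open neighborhoods, which is the case UNCLE uses, and a brief boundary argument covers all other neighborhoods. The proof also removes a hypothesis: the Hessian need not be Lipschitz, or even continuous.

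## 1 INTRODUCTION

A common way to delete samples from a trained model is to estimate the retrained model and then add enough noise to hide the error of the estimate (Guo et al., 2020; Sekhari et al., 2021). To choose the noise, one must know roughly where the retrained model lies without computing it. Bounds based on global strong convexity provide this information, but they deteriorate as the regularization gets weaker.

Rubinstein & Hopkins (2026) showed that curvature information in a small ellipsoid can be enough. The main theorem of Anonymous (2027), which we call the UNCLE paper, allows any bounded convex neighborhood, and this freedom makes the hypothesis efficiently checkable for logistic regression. The statement involves only individual Newton steps, yet its proof needs the long-time behavior of a dynamical system. We therefore ask:

> *Can we find the minimum directly, without constructing a flow that leads to it?*

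### 1.1 Formal Definition

Let $L:\mathbb R^d\to\mathbb R$ be a loss and let $\hat\theta$ be a candidate minimizer. Write $g=\nabla L(\hat\theta)$ and $H_\theta=\nabla^2L(\theta)$. A *neighborhood* of $\hat\theta$ is a set whose interior contains $\hat\theta$. It need not be open or closed.

**Definition 1** (Newton Condition). *A neighborhood $\mathcal A$ of $\hat\theta$ satisfies the Newton condition if*

$$\hat\theta-H_\theta^{-1}g\in\mathcal A\qquad\text{for every }\theta\in\mathcal A .$$

The gradient is fixed here, while the Hessian ranges over $\mathcal A$.¹

### 1.2 The Newton-Flow Proof

The UNCLE paper studies the equation $\dot\theta=-H_\theta^{-1}\nabla L(\theta)$ in three lemmas. Lemma D.2 obtains a local solution from the Picard–Lindelöf theorem, derives an integral representation for it, and uses this representation to keep the solution away from the boundary and extend it to all times. Lemma D.3 proves convergence as $t\to\infty$. Lemma D.4 applies a separating hyperplane to an improper integral to show that the limit belongs to $\mathcal A$.

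### 1.3 Our Contributions

We reprove the following result in full.

**Theorem 1.1** (Theorems 1.1 and D.1 of Anonymous (2027) – Informal, see Theorem 2.1). *If $L$ is strongly convex on a bounded convex neighborhood $\mathcal A$ of $\hat\theta$ that satisfies the Newton condition, then $L$ has a local minimum in $\mathcal A$.*

**One Minimization.** For open $\mathcal A$, we minimize the potential

$$\Phi(\theta)=\underbrace{\|\theta-\hat\theta\|_{\mathcal A}}_{\text{distance from the candidate}}+\underbrace{\|\nabla L(\theta)\|_{K}}_{\text{remaining gradient}} .$$

The two terms are possibly asymmetric norms with unit balls $\mathcal A-\hat\theta$ and $K$, where $K$ is the convex hull of $g$ and a small Euclidean ball. The extreme value theorem and one first-order expansion then do the work of all three lemmas above.

**Weaker Smoothness.** We use the Hessian only as the derivative of the gradient at a single point. Its Lipschitz continuity, which the flow proof needs for Picard–Lindelöf, can therefore be dropped.

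### 1.4 Related Work

Solving an equation by minimizing its residual is a classical idea, familiar from proofs of the inverse function theorem (e.g., Spivak, 1965). The closest precursor of our argument is Theorem 2 of Ekeland (2011). Ekeland applies his variational principle to the norm of the residual and reaches a contradiction by moving in the Newton direction. Our descent step is his. In Euclidean norms, his theorem requires $\mathcal A$ to contain a ball about $\hat\theta$ of radius greater than $\|g\|_2/\lambda$, where $\lambda$ is the lower bound on the curvature. The Newton condition does not imply this. What we add is the choice of $K$, which turns the Newton condition into the inequality needed for descent, with no symmetry or extra margin required.

Path-following arguments go back to Ważewski (1947) and Davidenko (1953). Neuberger (2007) proved the existence of a zero under an analogue of the Newton condition on a closed ball, assuming only continuity and directional derivatives. His method advances an $\varepsilon$-approximate solution as far as possible and then lets $\varepsilon\to0$; see also Ivanov & Zlateva (2018) and Amrein (2024). It adapts to compact convex sets, but on its own it places the zero only in the closure of $\mathcal A$. Our Lemma 2.2 finds an exact zero inside an open set, with neither continuation nor approximation.

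For neighborhoods that are not open, we finish with a separating hyperplane, as Lemma D.4 of the UNCLE paper does. In our setting this step is the classical mean value theorem for curves (McLeod, 1965; Hiriart-Urruty, 2020), whose short proof we include.

## 2 Statement and Proof of Theorem 1.1 via a Potential

**Theorem 2.1** (Formal version of Theorem 1.1). *Let $L:\mathbb R^d\to\mathbb R$ be continuously differentiable, let $\mathcal A$ be a bounded convex neighborhood of $\hat\theta$, and let $g=\nabla L(\hat\theta)$ and $\lambda>0$. Suppose that at every $\theta\in\mathcal A$ the loss is twice differentiable, with*

$$H_\theta\succeq\lambda I\qquad\text{and}\qquad\hat\theta-H_\theta^{-1}g\in\mathcal A .$$

*Then $\mathcal A$ contains a strict local minimum of $L$. If $L$ is convex on $\mathbb R^d$, this point is its unique global minimizer.*

### 2.1 Proof sketch of Theorem 2.1

Suppose that $\hat\theta=0$ and $\mathcal A$ is open. Each linear map $-H_\theta^{-1}$ sends both $g$ and a small ball into $\mathcal A$, so it sends their convex hull $K$ into $\mathcal A$. Consequently, a short move in the Newton direction lowers the second term of $\Phi$ by more than it raises the first. The gradient must therefore vanish at any interior minimizer of $\Phi$. Such a minimizer exists because $\Phi\le1$ at the candidate and $\Phi\ge1$ on the boundary.

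### 2.2 Proof of Theorem 2.1

**Notation.** Let $B_r$ be the closed Euclidean ball of radius $r>0$ about $0$. The *gauge* of a bounded convex set $C\supseteq B_r$ is

$$\|z\|_C=\inf\{a>0: z\in aC\}.$$

It is positively homogeneous, and it obeys the triangle inequality because $aC+bC=(a+b)C$ for $a,b>0$. For $z\ne0$ we have $0<\|z\|_C\le\|z\|_2/r$, so the gauge is also Lipschitz. The set $C$ equals $\{z:\|z\|_C<1\}$ if it is open, and $\{z:\|z\|_C\le1\}$ if it is closed.

**Lemma 2.2** (A Zero in an Open Set). *Let $U\subseteq\mathbb R^d$ be bounded, open and convex, with $0\in U$, and let $\lambda>0$. Let $F:\overline U\to\mathbb R^d$ be continuous. Suppose that at every $\theta\in U$ the map $F$ has an invertible derivative $J_\theta$, with*

$$\|J_\theta^{-1}\|_{\mathrm{op}}\le1/\lambda\qquad\text{and}\qquad-J_\theta^{-1}F(0)\in U .$$

*Then $F$ has a zero in $U$.*

*Proof.* Choose $B_r\subseteq U$, and let $K$ be the compact set $\operatorname{conv}(\{F(0)\}\cup B_{\lambda r})$. The continuous function

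$$\Phi(\theta)=\|\theta\|_U+\|F(\theta)\|_K$$

is at most $1$ at the origin and at least $1$ on $\partial U$. Its minimum over $\overline U$ is therefore attained at some $\theta\in U$.

Suppose that $y=F(\theta)\neq0$, and put $h=-J_\theta^{-1}y$. The linear map $-J_\theta^{-1}$ sends $F(0)$ and $B_{\lambda r}$ into the convex set $U$, so it sends all of $K$ into $U$. Applying it to $y/\|y\|_K\in K$ gives $\|h\|_U<\|y\|_K$.

As $s\downarrow0$, we have $\theta+sh\in U$ and $F(\theta+sh)=(1-s)y+o(s)$. Hence

$$
\begin{aligned}
\Phi(\theta+sh)&\le\|\theta\|_U+s\|h\|_U+(1-s)\|y\|_K+o(s)\\
&=\Phi(\theta)-s\big(\|y\|_K-\|h\|_U\big)+o(s).
\end{aligned}
$$

For small $s>0$ this is less than $\Phi(\theta)$, a contradiction. □

*Proof of Theorem 2.1.* Translate so that $\hat\theta=0$. It suffices to find a zero of $\nabla L$ in $\mathcal A$. The Hessian there is positive definite, so such a point is a strict local minimum, and a strict local minimum of a convex function is its unique global minimizer.

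**Open neighborhoods.** Apply Lemma 2.2 with $U=\mathcal A$ and $F=\nabla L$.

**Other neighborhoods.** Let $U=\operatorname{int}\mathcal A$ and $B_r\subseteq\mathcal A$. For $0<t<1$, convexity gives $t\mathcal A+(1-t)B_r\subseteq\mathcal A$, so $t\mathcal A\subseteq U$. Lemma 2.2 thus applies to $F=\nabla L-(1-t)g$, for which $F(0)=tg$. It gives a point $\theta_t\in U$ with

$$\nabla L(\theta_t)=(1-t)g. \tag{1}$$

Set $\theta_0=0$. Strong convexity on $U$ implies

$$\lambda\|\theta_s-\theta_t\|_2\le\|\nabla L(\theta_s)-\nabla L(\theta_t)\|_2=|s-t|\,\|g\|_2 .$$

So $t\mapsto\theta_t$ is Lipschitz and extends continuously to $t=1$, where $\nabla L(\theta_1)=0$. For $0<t<1$, equation (1) and the Lipschitz bound give $(t-s)g=H_{\theta_t}(\theta_s-\theta_t)+o(|s-t|)$ as $s\to t$. That is,

$$\dot\theta_t=-H_{\theta_t}^{-1}g\in\mathcal A .$$

Suppose that $\theta_1\notin\mathcal A$, and let $V=\operatorname{span}\{\dot\theta_t-\theta_1:0<t<1\}$. The convex set $(\mathcal A-\theta_1)\cap V$ contains these spanning vectors and misses $0$. Separating it from $0$ within $V$ gives a nonzero $u\in V$ with $\langle u,\dot\theta_t-\theta_1\rangle\ge0$ for all $0<t<1$. The function $t\mapsto\langle u,\theta_t-t\theta_1\rangle$ is then nondecreasing and vanishes at both $0$ and $1$, so its derivative is identically zero. This says that $u\perp V$, a contradiction. Hence $\theta_1\in\mathcal A$. □

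## 3 Discussion and Limitations

**Summary of Our Contributions.** The Newton condition says that the maps $-H_\theta^{-1}$ shrink lengths, once gradients and displacements are measured in suitable gauges. After this observation, the minimum is found by compactness. The soundness proof of UNCLE (Anonymous, 2027, Appendix B.3) applies the theorem to a set defined by two strict inequalities, so Lemma 2.2 alone can replace Appendix D there.

The second case of our proof serves only to match the generality of Theorem D.1, and its last paragraph is needed only when $\mathcal A$ is neither open nor closed. The points $\theta_t$ in that case lie on the trajectory of the Newton flow. Each comes directly from Lemma 2.2, so we never need an existence theorem for differential equations, a continuation argument, an integral, or the inverse function theorem.

**Limitations.** The localization theorem is due to Anonymous (2027), and our contribution is its proof and the weaker smoothness assumption. We do not change UNCLE's numerical certificate, noise level or running time. The potential $\Phi$ is a tool for proving existence, and we do not propose minimizing it as an algorithm.

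## 4 AI Disclosure and Reproducibility Statement

**AI Disclosure.** This paper, including its proofs, was produced by an AI system. The proofs have not been checked in a proof assistant.

**Reproducibility Statement.** Section 2.2 contains the entire argument. Beyond elementary calculus and convexity, it uses only the extreme value theorem and the finite-dimensional separating hyperplane theorem.

---

¹ This is the condition stated in Theorem 1.1 of the UNCLE paper and used in its proofs. The statement of its Theorem D.1 has $H_{\hat\theta}^{-1}$ in place of $H_\theta^{-1}$, which is a misprint. With the Hessian frozen at $\hat\theta$, the choice $L(\theta)=e^{-\theta}$, $\hat\theta=0$, $\mathcal A=(-2,2)$ would be a counterexample.
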